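\documentclass[10pt,reqno]{amsart}

\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimization of Arbitrary Functions in One Dimension]{Derivative-Free Minimization of Arbitrary Functions in One Dimension: Multiscale Minimizers, Sampling, and Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
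We present a derivative-free algorithm with a global guarantee for every measurable function on an interval. It returns a point that is beaten by at most a fraction $\delta$ of each interval of length at least $\eps$ containing it. Up to a constant, this means that no Gaussian centered at that point, with standard deviation at least $\eps$, has probability more than $\delta$ of producing a better one. The algorithm uses only comparisons and needs $O(\delta^{-1}\log(1/\eps)\log\log(1/\eps))$ evaluations on average. We prove a matching lower bound, including the iterated logarithm, for algorithms that see exact function values. The result is special to one dimension: in higher dimensions, the same task requires a power of $1/\eps$ evaluations.
\end{abstract}

\maketitle

\section{Introduction}

The user of a black-box optimizer seldom knows whether the objective is convex, unimodal, or even continuous. Nevertheless, sampling methods in one variable tend to find good points quickly. The Gaussian relaxation algorithm of Gomes and Gomes \cite{GG} is a clear example. On fifty test functions, including oscillatory and discontinuous ones, it locates the global minimum in about $94\%$ of the runs with about $150$ evaluations. Its cost stays within one order of magnitude across the classes tested. However, the convergence theorem in \cite{GG} applies only near a smooth non-degenerate minimum, and the authors ask for global properties that account for this performance. No algorithm can find an arbitrarily narrow well. Thus, behind their question lies a more basic one: what can be guaranteed, with few evaluations, for \emph{every} objective function?

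This paper gives such a guarantee and determines its cost up to a constant factor. We show that logarithmically many evaluations suffice to find a point that is nearly the best in its neighborhood at all scales simultaneously, from the whole domain down to a prescribed resolution. The objective is only assumed to be measurable. Our algorithm differs from the one in \cite{GG}, and we make no claim about their implementation.

\subsection{Relaxation and multiscale minimizers}

Let $f:[0,1]\to\Rr$ be measurable. We write $|E|$ for the Lebesgue measure of a set $E$, and
\[
S(x)=\{y\in[0,1]: f(y)<f(x)\}
\]
for the set of points that are better than $x$.

\begin{definition}\label{maindef}
A point $\hat x\in[0,1]$ is a \emph{$(\delta,\eps)$-multiscale minimizer} of $f$ if
\begin{equation}\label{ms}
|S(\hat x)\cap I|\le \delta\max\{|I|,\eps\}\qquad\text{for every interval } I\ni\hat x .
\end{equation}
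\end{definition}

For $I=[0,1]$, condition \eqref{ms} is the guarantee of pure random search with about $1/\delta$ points. For $|I|=\eps$, it is an approximate form of local minimality. The definition requires both, together with all the scales in between. Hence, a better region can be overlooked only if it is small compared with the interval needed to reach it from $\hat x$, or compared with $\eps$.

This notion is the natural global target for Gaussian relaxation. Let $\Gamma_{\mu,\sigma}$ be the Gaussian density with mean $\mu$ and standard deviation $\sigma$. Up to a constant factor in $\delta$, condition \eqref{ms} says that a sample from $\Gamma_{\hat x,\sigma}$ improves on $\hat x$ with probability at most $\delta$, whatever the choice of $\sigma\ge\eps$ (Proposition \ref{gauss}). For bounded $f$, it implies that $f(\hat x)$ is, up to an error of order $\delta$, below every value of the relaxed functional
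\begin{equation}\label{Fdef}
F(\mu,\sigma)=\int_\Rr f(x)\Gamma_{\mu,\sigma}(x)\,dx
\end{equation}
in a cone $|\mu-\hat x|\le K\sigma$, $\sigma\ge\eps$ (Corollary \ref{cone}). On unimodal functions, and on a large class of multimodal ones, \eqref{ms} forces $\hat x$ to be within $\eps$ of a global minimizer (Proposition \ref{global}).

\subsection{Number of evaluations}

Throughout the paper, $0<\delta<1$, $0<\eps\le 1/4$, and $0<\eta\le1/4$. We set
\[
L=\log_2(1/\eps).
\]
Our main result, Theorem \ref{main}, states that a $(\delta,\eps)$-multiscale minimizer of any measurable function can be found, with probability at least $1-\eta$, using an expected number
\begin{equation}\label{bound}
O\Big(\frac L\delta\log\frac L\eta\Big)
\end{equation}
of evaluations. The algorithm stores a bounded number of reals and only compares new points with its current one. Theorem \ref{lower} shows that \eqref{bound} is optimal for all small $\eps$, even for algorithms that use exact values. In particular, for a fixed failure probability, the complexity of the problem is
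\[
\Theta\Big(\frac1\delta\,\log\frac1\eps\,\log\log\frac1\eps\Big).
\]
For comparison, pure random search needs of the order of $1/(\delta\eps)$ points to ensure \eqref{ms}. Merely examining a given point at each of the $L$ dyadic scales takes about $L/\delta$ samples. Finally, in every dimension $d\ge2$, the cost is a power of $1/\eps$ (Proposition \ref{highd}). Thus, a cost that is both logarithmic and independent of the objective is a one-dimensional phenomenon.

\subsection{Prior work}

Two classical methods lie at the two ends of \eqref{ms}. Pure random search \cite{Brooks} works for any measurable function, but its accuracy improves only like the inverse of the sample size. Fibonacci search \cite{Kiefer} converges geometrically, but its global guarantee needs unimodality. Many heuristics try to combine the two, for instance by shrinking the sampling window around the best point \cite{LJ}. Variable neighborhood search \cite{MH} looks for a point that is optimal in several neighborhoods at once; Definition \ref{maindef} is a quantitative form of that goal. Random searches that try step lengths of all magnitudes are analyzed in \cite{DRWW} for unimodal functions and in \cite{Golovin} for monotone transforms of smooth strongly convex functions.

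The known global guarantees with geometric rates restrict the objective. For Gaussian smoothing, these restrictions include a pair of quadratic envelopes \cite{LXD}. Other analyses of smoothing assume a regular path of smoothed minimizers \cite{HLS}, or local convexity together with tail bounds \cite{YPSQ}. Optimistic methods \cite{Munos,BGV} assume regularity near a global optimum, and their rates depend on the size of the near-optimal sets. The ranking approach of \cite{MV} assumes that the level sets belong to a known family. We are not aware of an earlier result that gives \eqref{ms} for all measurable functions with a number of evaluations polylogarithmic in $1/\eps$.

The query complexity of ordinary local minima and stationary points is better understood; see \cite{Aldous,Zhang} for grids and \cite{CBS} for smooth functions of one variable. From that literature, we take the idea of confining the search between separators \cite{LTT,BM}. A separator there is a set on which the function, or an approximation to it, can be examined exhaustively. Ours must be certified statistically at all scales, because a better point at any distance matters. For this, we use the one-sided maximal inequality of Riesz \cite{Riesz} and the stopping intervals of Calder\'on and Zygmund \cite{CZ}. The extra logarithm in our lower bound has the same origin as the one for threshold functions with noisy queries \cite{FRPU}: every one of many hidden items must be found.

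\subsection{Algorithm outline}

We maintain an \emph{incumbent} $x$ and abbreviate $S=S(x)$. The incumbent only improves, so $S$ only shrinks. Points outside $[0,1]$ are never evaluated and count as worse than $x$.

A first idea is to bisect the domain repeatedly and keep the half that contains the best sample. This controls $S$ on the retained intervals. However, the incumbent may converge to one of their endpoints, and the other side of that endpoint is never examined at a finer resolution. Choosing the endpoints at random overcomes this difficulty and leads to Algorithm \ref{naive}.

\begin{algorithm}
\caption{Random brackets}\label{naive}
\begin{algorithmic}[1]
\State $x\gets1/2$, $[p,q]\gets[0,1]$
\Loop
\State Draw $n$ uniform points in $[p,q]$; let $x$ be the best of these and the old $x$.
\State $w\gets q-p$. If $w\le\eps$, return $x$.
\State If $x\ge(p+q)/2$, replace $p$ by a uniform point of $[p+w/4,\,p+w/2]$.
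\Statex \hspace{\algorithmicindent}Otherwise, replace $q$ by a uniform point of $[q-w/2,\,q-w/4]$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm \ref{naive} already finds a multiscale minimizer of every measurable function (Proposition \ref{naiveprop}), but our bound for it is of order $L^2/\delta$. There are about $L$ endpoints, and each must be reliable at $L$ scales. We cannot tell in advance which endpoints will matter, since this depends on $f$ and on the endpoints themselves.

To reach \eqref{bound}, we postpone the choice of each endpoint. We replace it with a \emph{wall}, a short interval in which $S$ is known to be sparse. A wall is shortened, or \emph{refined}, only when the bracket has become comparable to it in length. The more often a wall has been refined, the more scales the next refinement covers. In this way, the work spent on a wall is proportional to the time that it remains in use. The main difficulty is to refine a wall many times without letting the density of $S$ in it grow; we address this in Section \ref{wallsec}. Algorithm \ref{algo} summarizes the method. We call each pass through its loop a \emph{round}.

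\begin{algorithm}
\caption{Brackets with walls}\label{algo}
\begin{algorithmic}[1]
\State $x\gets1/2$; left wall $[-1/6,0]$, right wall $[1,7/6]$, both of order $0$ \Comment{Sec. \ref{walldef}}
\Loop \Comment{Evaluation limit in Sec. \ref{convsec}}
\State Let $p<q$ be the outer endpoints of the two walls, and $w\gets q-p$.
\State Let $D$ be the closed interval between the two walls.
\State Draw $n$ uniform points in $D$; let $x$ be the best of these and the old $x$. \label{lsample}
\State If $w\le\eps$, return $x$.
\State If $x\ge(p+q)/2$, replace the left wall by $[p+w/4,\,p+5w/16]$, of order $0$. \label{lnew}
\Statex \hspace{\algorithmicindent}Otherwise, replace the right wall by $[q-5w/16,\,q-w/4]$, of order $0$.
\State If the other wall is longer than $w/16$, refine it. \Comment{Sec. \ref{refsec}} \label{lref}
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Mathematical properties of multiscale minimizers}

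Here, we relate Definition \ref{maindef} to Gaussian relaxation and to global minimization. The results of this section are elementary and do not depend on how $\hat x$ was found.

\subsection{The relaxed functional}

\begin{proposition}\label{gauss}
If $\hat x$ is a $(\delta,\eps)$-multiscale minimizer, then, for all $\mu\in\Rr$ and $\sigma>0$,
\begin{equation}\label{gaussbound}
\int_{S(\hat x)}\Gamma_{\mu,\sigma}\,dx\le\delta\Big(1+\frac{|\mu-\hat x|+\eps}{\sqrt{2\pi}\,\sigma}\Big).
\end{equation}
Conversely, if $\int_{S(\hat x)}\Gamma_{\hat x,\sigma}\,dx\le\delta$ for all $\sigma\ge\eps$, then \eqref{ms} holds with $\delta$ replaced by $\sqrt{2\pi e}\,\delta$.
\end{proposition}

\begin{proof}
For $0<t<1/(\sqrt{2\pi}\sigma)$, the set $I_t=\{\Gamma_{\mu,\sigma}>t\}$ is an interval that contains $\mu$. Applying \eqref{ms} to the convex hull of $I_t\cup\{\hat x\}$, we get
\[
|S(\hat x)\cap I_t|\le\delta\big(|I_t|+|\mu-\hat x|+\eps\big).
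\]
Integration in $t$ gives \eqref{gaussbound}. For the converse, let $I\ni\hat x$ and $\sigma=\max\{|I|,\eps\}$. Then $\Gamma_{\hat x,\sigma}\ge1/(\sqrt{2\pi e}\,\sigma)$ on $I$.
\end{proof}

\begin{corollary}\label{cone}
Suppose that $f$ is bounded, and extend it by $\sup f$ outside $[0,1]$. Let $F$ be given by \eqref{Fdef}, and let $\hat x$ be a $(\delta,\eps)$-multiscale minimizer. Then
\[
f(\hat x)\le F(\mu,\sigma)+(K+2)\,\delta\,(\sup f-\inf f)
\]
whenever $\sigma\ge\eps$ and $|\mu-\hat x|\le K\sigma$.
\end{corollary}

\begin{proof}
We have $f(\hat x)-f\le(\sup f-\inf f)\,1_{S(\hat x)}$ on $\Rr$. Integrate and use \eqref{gaussbound}.
\end{proof}

\subsection{Global minimization}

\begin{proposition}\label{global}
Let $\hat x$ be a $(\delta,\eps)$-multiscale minimizer of $f$.
\begin{enumerate}
\item For every $y\in[0,1]$ and every $r>\delta\max\{|y-\hat x|,\eps\}$,
\[
f(\hat x)\le\sup\{f(z):z\in[0,1],\ |z-y|\le r\}.
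\]
\item If $f$ is strictly decreasing on $[0,x^*]$ and strictly increasing on $[x^*,1]$, then $|\hat x-x^*|<\eps$.
\item Suppose that the set $X^*$ of global minimizers is closed and non-empty, and that
\[
\phi\big(\dist(x,X^*)\big)\le f(x)-\min f\le\phi\big(\Lambda\dist(x,X^*)\big)
\]
for some strictly increasing $\phi$ and some $\Lambda\ge1$. If $\delta<1/\Lambda$, then $\dist(\hat x,X^*)<\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
If the first claim fails, then $|y-\hat x|>r$, and the segment from $y$ to $\hat x$ contains a subinterval of $S(\hat x)$ of length $r$. This contradicts \eqref{ms}. In the second case, the whole open segment between $x^*$ and $\hat x$ lies in $S(\hat x)$. In the third, let $x^*\in X^*$ be nearest to $\hat x$, and set $r=|\hat x-x^*|$. The points of the segment at distance less than $r/\Lambda$ from $x^*$ lie in $S(\hat x)$. Hence, $r/\Lambda\le\delta\max\{r,\eps\}$, which forces $r<\eps$.
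\end{proof}

\begin{remark}
For Lipschitz $f$, the first claim is an approximate form of Ekeland's principle \cite{Ekeland}: $f(\hat x)\le f(y)+\delta\operatorname{Lip}(f)\max\{|y-\hat x|,\eps\}$ for all $y$. The third allows discontinuities and infinitely many local minima. It covers the motivating example of \cite{GG}, $x^2-\cos10x$, with $\phi(r)=r^2$ and $\Lambda=\sqrt{51}$. On each of these classes taken separately, simpler methods converge geometrically. The content of Theorem \ref{main} is that \eqref{ms} can also be ensured when $f$ belongs to none of them.
\end{remark}

\section{Sampling and random brackets}

We use samples for two purposes: to improve the incumbent and to test whether $S$ is sparse in an interval. After recording the corresponding estimates, we analyze Algorithm \ref{naive}.

\subsection{Sampling estimates}

The \emph{density} of a set $E$ in an interval $J$ is $|E\cap J|/|J|$. Let $0<a<b\le1$. To \emph{test $E$ in $J$ with levels $(a,b)$ and $m$ points}, we draw $m$ independent uniform points in $J$. The test passes if the fraction of them in $E$ is at most $(a+b)/2$, and it fails otherwise. The test \emph{errs} if it fails although the density is at most $a$, or if it passes although the density exceeds $b$. Tests never change the incumbent.

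\begin{lemma}\label{sampling}
\begin{enumerate}
\item Let $x$ be the best among a given point of $[0,1]$ and $n$ uniform points in an interval $D$. For $0<\rho<1$, the density of $S(x)$ in $D$ exceeds $\rho$ with probability at most $(1-\rho)^n$. Its expectation is at most $1/(n+1)$.
\item A test with levels $(a,b)$ and $m$ points errs with probability at most $\exp(-m(b-a)^2/(8b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $f=+\infty$ outside $[0,1]$, and let $V$ be uniform in $D$. Choose $t\in\Rr\cup\{+\infty\}$ with $P(f(V)<t)\le\rho\le P(f(V)\le t)$. The density of $S(x)$ can exceed $\rho$ only if all $n$ samples have values above $t$. This gives the tail bound, and integration in $\rho$ gives the bound on the expectation.

The second claim is Chernoff's bound. Indeed, the relative entropy of Bernoulli laws with parameters $t$ and $\rho$ is at least $(t-\rho)^2/(2\max\{t,\rho\})$. We take $t=(a+b)/2$ and $\rho\in\{a,b\}$.
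\end{proof}

\subsection{Random brackets}

We recall Riesz's inequality \cite{Riesz}. If $E\subset\Rr$ is measurable and $\lambda>0$, the set of points $u$ such that $|E\cap[y,u]|>\lambda(u-y)$ for some $y<u$ has measure at most $|E|/\lambda$.

\begin{proposition}\label{naiveprop}
If $n\ge32L/(\delta\eta)$, Algorithm \ref{naive} returns a $(\delta,\eps)$-multiscale minimizer with probability at least $1-\eta$. It draws at most $4Ln$ points.
\end{proposition}

\begin{proof}
Each round that does not return multiplies $w$ by at most $3/4$, so there are at most $4L$ rounds. After sampling, the conditional expectation of $|S\cap[p,q]|$ is at most $w/n$. Suppose that $p$ is replaced by $u$. By Riesz's inequality for $E=S\cap[p,q]$, we have
\[
|S\cap[y,u]|\le\tfrac\delta2(u-y)\qquad\text{for all }y\in[p,u],
\]
except with probability $8/(\delta n)$. The case of $q$ is symmetric. In the last round, $|S\cap[p,q]|\le\delta w/2$, except with probability $2/(\delta n)$.

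Assume that none of these exceptions occurs. By induction, and because $S$ shrinks, the density of $S$ is at most $\delta/2$ in every interval $[y,p]$ and in every interval $[q,z]$. Therefore, at the end, $|S\cap I|\le\delta|I|/2+\delta\eps/2$ for every interval $I\ni x$.
\end{proof}

\section{Walls and their refinement}\label{wallsec}

We now describe the walls in Algorithm \ref{algo}. We first define what they certify, then explain how to refine them, and finally estimate the cost of a refinement. We treat left walls; right walls are handled by reflection.

\subsection{Walls}\label{walldef}

Let $\alpha=\delta/161$. For $j\ge0$, we set
\begin{equation}\label{params}
\theta_j=(2-2^{-j})\alpha,\qquad \theta_j'=\frac{\theta_j+\theta_{j+1}}2,\qquad \tau_j=2^{-j-6},\qquad s_j=j+7,\qquad h_j=8^{j+3}.
\end{equation}
We have not optimized these constants. We use the following relations:
\begin{equation}\label{rel}
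\theta_j<\theta_j'<2\alpha,\qquad 1-\frac{\theta_j}{\theta'_j}\ge8\tau_j,\qquad 2^{-s_j}=\tau_{j+1},\qquad \frac{s_j}{h_j}\le\tau_j,\qquad 2^{-h_j}\le\tau_j .
\end{equation}

A \emph{left wall} is an interval $A=[p,p+\ell]$ together with an integer $j\ge0$, its \emph{order}. The wall is \emph{valid} if
\begin{align}
|S\cap A|&\le\theta_j\ell, \label{W1}\\
|S\cap[p-r,p]|&\le160\alpha r+80\alpha\tau_j\ell\qquad\text{for all }r\ge0. \label{W2}
\end{align}
The second condition says that $S$ is sparse to the left of the wall at all scales above $\tau_j\ell$. The first leaves room to continue at finer scales. A valid wall remains valid when the incumbent improves.

\subsection{Refinement}\label{refsec}

Algorithm \ref{refine} looks for a much shorter wall inside $A$ by rejection sampling. It draws a random subinterval and checks its density in a precise but cheap test. Only if that test passes does it run the expensive series of tests at all the intermediate scales.

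\begin{algorithm}
\caption{Refinement of a left wall $A=[p,p+\ell]$ of order $j$}\label{refine}
\begin{algorithmic}[1]
\Loop
\State Draw $u$ uniformly in $A$ and, independently, $i$ uniformly in $\{h_j,\dots,2h_j-1\}$.
\State Set $A'=[u,u+2^{-i}\ell]$. Reject $(u,i)$ if $u<p+\tau_j\ell$ or $A'\not\subset A$.
\State Test $S$ in $A'$ with levels $(\theta_j',\theta_{j+1})$ and $4^jn$ points. Reject if the test fails. \label{lown}
\State For $k=0,\dots,i+s_j$, test $S\cap A$ in $[u-2^{-k}\ell,u]$ with levels $(20\alpha,40\alpha)$ \label{lseries}
\Statex \hspace{\algorithmicindent}and $n$ points. Reject if any of these tests fails.
\State If $(u,i)$ was not rejected, return $A'$, with order $j+1$.
\EndLoop
\end{algorithmic}
\end{algorithm}

A \emph{batch} is either a test or an execution of line \ref{lsample} of Algorithm \ref{algo}. We say that the latter \emph{errs} if, after it, the density of $S$ in $D$ exceeds $\alpha/256$. The \emph{cost} of a batch is its number of points divided by $n$. Because $\theta_{j+1}-\theta_j'=2^{-j-2}\alpha$, Lemma \ref{sampling} shows that every batch errs, conditionally on the past, with probability at most
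\begin{equation}\label{beta}
\beta=e^{-\alpha n/256}.
\end{equation}

\begin{lemma}\label{valid}
If $A$ is valid and no test errs, the wall returned by Algorithm \ref{refine} is valid.
\end{lemma}

\begin{proof}
Let $\ell'=2^{-i}\ell$. The test in line \ref{lown} gives \eqref{W1} for $A'$. The shortest interval tested in line \ref{lseries} has length $\tau_{j+1}\ell'$. Hence, for $0\le r\le u-p$, the interval $[u-r,u]\subset A$ lies in a tested interval of length at most $\max\{2r,\tau_{j+1}\ell'\}$. It follows that
\begin{equation}\label{inside}
|S\cap[u-r,u]|\le80\alpha r+40\alpha\tau_{j+1}\ell' .
\end{equation}
For $r>u-p$, we add \eqref{inside}, applied on $[p,u]$, to \eqref{W2} for $A$:
\[
|S\cap[u-r,u]|\le80\alpha(u-p)+40\alpha\tau_{j+1}\ell'+160\alpha\big(r-(u-p)\big)+80\alpha\tau_j\ell .
\]
Since $u-p\ge\tau_j\ell$, the right-hand side is at most $160\alpha r+40\alpha\tau_{j+1}\ell'$. Thus, \eqref{W2} holds for $A'$.
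\end{proof}

\subsection{Cost of a refinement}

The increments of $\theta_j$ are summable, so a candidate may pass the test in line \ref{lown} only with probability of order $\tau_j$. We cannot afford to run line \ref{lseries} on $1/\tau_j$ candidates. The next lemma shows that this is not necessary. If many candidates lie just to the right of dense parts of $S$, those parts use up much of the mass of $S$. Then, comparably many other candidates have low density.

Fix a valid wall of order $j$, rescale it to $A=[0,1]$, and let $E=S\cap A$. We drop the index $j$ from the parameters in \eqref{params}. A dyadic interval $[a2^{-k},(a+1)2^{-k})\subset[0,1)$ has \emph{generation} $k$. We call it \emph{heavy} if the density of $E$ in it exceeds $10\alpha$. Let $\mathcal M_k$ be the family of maximal heavy intervals of generation at most $k$. These intervals are disjoint. Their total length, $g_k$, is non-decreasing in $k$ and at most $1$.

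A candidate $(u,i)$ is \emph{shadowed} if $u\in Q\cup(Q+|Q|)$ for some $Q\in\mathcal M_{i+s}$. It is \emph{good} if it is not shadowed, $\tau\le u\le1-2^{-i}$, and
\[
\rho(u,i):=2^i\,|E\cap[u,u+2^{-i}]|\le\theta'.
\]

\begin{lemma}\label{key}
If $u<1$ and $(u,i)$ is not shadowed, then $E$ has density at most $20\alpha$ in $[u-2^{-k},u]$ for all $0\le k\le i+s$. Moreover,
\begin{equation}\label{goodbound}
P(\text{good})\ge2\tau+P(\text{shadowed}).
\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be the dyadic interval of generation $k\le i+s$ that contains $u$. Then $R$ is not heavy, since $(u,i)$ is not shadowed. Suppose that its left neighbor is heavy. That neighbor lies in some $Q\in\mathcal M_{i+s}$. Either $Q$ contains $R$, or $Q$ ends where $R$ begins, in which case $R\subset Q+|Q|$. Both cases contradict the assumption. Because $R$ and its left neighbor cover $[u-2^{-k},u]$, the first claim follows.

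To prove \eqref{goodbound}, fix $i$ and define
\[
Z=\bigcup_{Q\in\mathcal M_i}Q,\qquad Z^-=\bigcup_{Q\in\mathcal M_i}(Q-|Q|).
\]
If $u\notin Z\cup Z^-$, the interval $[u,u+2^{-i})$ does not meet $Z$, because each $Q\in\mathcal M_i$ has length at least $2^{-i}$. By Fubini's theorem and \eqref{W1},
\[
\int_{[0,1]\setminus(Z\cup Z^-)}\rho(u,i)\,du\le|E\setminus Z|\le\theta-10\alpha g_i .
\]
Accordingly, the points $u\notin Z\cup Z^-$ with $\rho(u,i)>\theta'$ form a set of measure at most
\[
\frac{\theta-10\alpha g_i}{\theta'}\le1-8\tau-5g_i,
\]
where we used \eqref{rel}. Any other $u$ for which $(u,i)$ is not good belongs to one of three sets. The first is the shadowed set, which contains $Z$ and has measure at most $2g_{i+s}$. The second is $Z^-$, of measure at most $g_i$. The third is $[0,1]\setminus[\tau,1-2^{-i}]$, of measure at most $2\tau$. Therefore,
\[
P(\text{good}\mid i)\ge6\tau+4g_i-2g_{i+s},\qquad P(\text{shadowed}\mid i)\le2g_{i+s}.
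\]
Subtracting, we obtain
\[
P(\text{good}\mid i)-P(\text{shadowed}\mid i)\ge6\tau-4(g_{i+s}-g_i).
\]
Finally, we average over $i$. The sum telescopes, and
\[
\frac1h\sum_{i=h}^{2h-1}(g_{i+s}-g_i)\le\frac sh\le\tau .
\]
This gives \eqref{goodbound}.
\end{proof}

\begin{remark}
The last step explains why the length of $A'$ is random. Suppose that $S$ consists of equally spaced clusters, with spacing slightly larger than a fixed length $|A'|$. The candidates of low density are then those that begin immediately after a cluster, and they are shadowed. Averaging over $i$ shows that few lengths can suffer from this coincidence.
\end{remark}

\begin{proposition}\label{refcost}
Suppose that Algorithm \ref{refine} starts from a valid wall of order $j$. The expected total cost of its tests, counted up to and including the first one that errs, is at most $7h_j$.
\end{proposition}

\begin{proof}
The candidates are independent and identically distributed. Let $G$ be the index of the first good one. By Lemma \ref{key}, a good candidate is accepted unless a test errs. Thus, only the first $G$ candidates contribute. By \eqref{goodbound}, $\mathbb E[G]\le1/(2\tau_j)=2^{j+5}$. Hence, line \ref{lown} has expected cost at most $4^j2^{j+5}\le h_j$.

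If line \ref{lseries} is run on a candidate that is not shadowed, then either the candidate is accepted or a test errs. Therefore, this is counted at most once. The expected number of shadowed candidates before the first good one is $P(\text{shadowed})/P(\text{good})\le1$. Each run of line \ref{lseries} costs at most $2h_j+s_j\le3h_j$. The total is at most $h_j+2\cdot3h_j$.
\end{proof}

\section{Convergence}\label{convsec}

We now prove the guarantee for Algorithm \ref{algo}. With $C_0=17000$, we set
\begin{equation}\label{Tn}
T=\Big\lceil\frac{2C_0L}\eta\Big\rceil,\qquad n=\Big\lceil\frac{256}\alpha\log\frac{2T}\eta\Big\rceil .
\end{equation}
As a fail-safe, the algorithm halts and returns the incumbent before any batch that would bring the total cost above $T$.

\begin{theorem}\label{main}
Let $f:[0,1]\to\Rr$ be measurable. With the parameters \eqref{params} and \eqref{Tn}, Algorithm \ref{algo} returns a $(\delta,\eps)$-multiscale minimizer of $f$ with probability at least $1-\eta$. The expected number of evaluations is at most
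\[
C\,\frac L\delta\log\frac L\eta,
\]
where $C$ is an absolute constant. The algorithm accesses $f$ only by comparing each sampled point with the incumbent.
\end{theorem}

The proof is in Section \ref{mainproof}. We first show that the walls remain valid and then add up the costs of the refinements. Until Section \ref{mainproof}, we ignore the fail-safe.

\subsection{Invariants}

\begin{lemma}\label{geometry}
At the start of every round, both walls have length at most $w/8$, and $x\in D$. The width in the next round lies in $[5w/8,3w/4]$. In particular, there are at most $4L$ rounds.
\end{lemma}

\begin{proof}
Initially, $w=4/3$ and both walls have length $1/6$. Line \ref{lnew} moves one end of the bracket inward by $w/4$ and leaves $x$ between the walls. A refinement replaces the other wall by a subinterval, so it moves the other end inward by at most $w/8$. Afterwards, both walls have length at most $w/16$, which is less than one eighth of the new width. Finally, the number of rounds is at most $3+L/\log_2(4/3)\le4L$.
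\end{proof}

\begin{lemma}\label{invariant}
As long as no batch has erred, both walls are valid. Moreover, after line \ref{lsample}, every interval $I\ni x$ satisfies
\begin{equation}\label{anytime}
|S\cap I|\le160\alpha|I|+\alpha w .
\end{equation}
\end{lemma}

\begin{proof}
The initial walls are valid because $S\subset[0,1]$. Refinements preserve validity by Lemma \ref{valid}. Consider a new left wall, $[p',p'+w/16]$, with $p'=p+w/4$. It lies in $D$, and $|S\cap D|\le\alpha w/256$. This gives \eqref{W1}. It also gives \eqref{W2} for $r\le w/8$, since then $[p'-r,p']\subset D$, and $\alpha w/256\le80\alpha\tau_0w/16$. For $r>w/8$, we add the contributions of $D$, the old wall, and the region beyond it:
\[
|S\cap[p'-r,p']|\le\frac{\alpha w}{256}+\frac{2\alpha w}8+160\alpha\Big(r-\frac w4\Big)_++\frac{80\alpha\tau_0w}8\le160\alpha r .
\]
Thus, the new wall is valid.

Next, let $I\ni x$. The parts of $I$ outside $[p,q]$ are intervals adjacent to $p$ and $q$, of total length at most $|I|$. We apply \eqref{W2} to these parts and \eqref{W1} to the walls, and obtain
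\[
|S\cap I|\le160\alpha|I|+2\cdot\frac{80\alpha\tau_0w}8+2\cdot\frac{2\alpha w}8+\frac{\alpha w}{256}\le160\alpha|I|+\alpha w.\qedhere
\]
\end{proof}

\subsection{Total cost}

\begin{proposition}\label{total}
Let $W$ be the total cost of the batches up to and including the first one that errs, or of all batches if none errs. Then $\mathbb E[W]\le C_0L$.
\end{proposition}

\begin{proof}
We regard a wall and its successive refinements as a single wall. Let $w_k$ be the width at the start of round $k\ge1$, and set $w_0=w_1$. Consider a wall created in round $k_0$, with $k_0=0$ for the initial walls. Its initial length is at most $w_{k_0}/8$.

Suppose that this wall has order $j\ge1$ and is refined in round $k$. The previous refinement left it with length at most $2^{-h_{j-1}}w_{k_0}/8$. On the other hand, by line \ref{lref} and Lemma \ref{geometry}, its length exceeds
\[
\frac{w_k}{16}\ge2^{-(k-k_0)}\,\frac{w_{k_0}}{16}.
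\]
Hence, $k-k_0\ge h_{j-1}=h_j/8$. For $j=0$, we have $k-k_0\ge1=h_0/512$. In both cases, $h_j\le512(k-k_0)$. Since the numbers $h_j$ grow geometrically, a wall that is retained during $m$ rounds undergoes refinements with
\[
\sum_jh_j\le\tfrac87\cdot512\,m\le600\,m .
\]
At most one wall is retained in each round. Therefore, the sum of $h_j$ over all refinements is at most $600\cdot4L$, in every run.

Whether a round contains a refinement, and the order of the wall concerned, are determined before that refinement starts. If no batch has erred by then, the wall is valid by Lemma \ref{invariant}. Proposition \ref{refcost} then bounds the conditional expectation of its contribution to $W$ by $7h_j$. Line \ref{lsample} costs $1$ per round. Summing over the rounds, we get $\mathbb E[W]\le4L(1+7\cdot600)\le C_0L$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

\begin{proof}[Proof of Theorem \ref{main}]
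Each batch has cost at least $1$, so at most $T$ batches are executed. By \eqref{beta} and \eqref{Tn}, the probability that one of them errs is at most $T\beta\le\eta/2$. If none errs and the fail-safe is triggered, then $W>T$. By Proposition \ref{total}, this has probability at most $C_0L/T\le\eta/2$. In all other cases, the algorithm returns in a round with $w\le\eps$. Then \eqref{anytime} gives
\[
|S(x)\cap I|\le161\alpha\max\{|I|,\eps\}=\delta\max\{|I|,\eps\}
\]
for every interval $I\ni x$.

The total cost is at most $W$ if no executed batch errs, and at most $T$ otherwise. Its expectation is thus at most $C_0L+T\eta/2\le2C_0L+1$. Each unit of cost corresponds to at most $n=O(\delta^{-1}\log(L/\eta))$ evaluations.
\end{proof}

\begin{remark}
For step functions, the theorem strengthens the usual search for a local minimum of an array. In any array of $m\ge4$ numbers, $O(\delta^{-1}\log m\log\log m)$ comparisons suffice, on average and with probability $3/4$, to find an entry such that at most a fraction $\delta$ of each block containing it is smaller.
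\end{remark}

\section{Lower bounds}

In this section, algorithms may be randomized and adaptive, and they receive exact function values. We first show that Theorem \ref{main} is optimal and then turn to higher dimensions.

\subsection{One dimension}

\begin{theorem}\label{lower}
Let $\delta\le1/16$ and $L\ge32$, and assume that $\delta^{-1}\log(L/\eta)\le2^{\sqrt L/2}$. Suppose that, for every step function $f$, an algorithm returns a $(\delta,\eps)$-multiscale minimizer with probability at least $1-\eta$ and uses at most $Q$ evaluations in expectation. Then
\[
Q\ge c\,\frac L\delta\log\frac L\eta,
\]
where $c>0$ is an absolute constant.
\end{theorem}

For fixed $\delta\le1/16$ and $\eta$, the assumptions hold for all sufficiently small $\eps$. The proof hides better regions at about $\sqrt L$ of the scales. The algorithm must find all of them, and it cannot distinguish an empty scale from one that it has not searched enough.

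We set
\[
m=\lfloor L/2\rfloor,\qquad s=\lfloor\sqrt m\rfloor,\qquad M=\lceil\delta^{-1}\log(L/\eta)\rceil,\qquad b=\lceil3\delta M\rceil .
\]
Then $b\le4\delta M$ and $M\le2^{\sqrt{L/2}}$. Consequently,
\begin{equation}\label{depth}
2^{-m}M^{-s}\ge\eps .
\end{equation}

Let $K\subset\{1,\dots,m\}$ have at most $s$ elements. Let $\Pi=(\Pi_1,\dots,\Pi_m)$, where each $\Pi_k$ is a $b$-element subset of $\{1,\dots,M\}$. To each $x\in[0,1)$, we assign a word $a_1\cdots a_m$ with letters in $\{0,1,2\}$, starting from $J_1=[0,1)$. At stage $k$, we have $x\in J_k$. We split $J_k$ into two halves, and its right half into $M$ equal pieces numbered $1,\dots,M$. All intervals are half-open. There are three cases.
\begin{itemize}
\item If $k\in K$ and $x$ lies in a piece with number in $\Pi_k$, then $a_k=0$, and $J_{k+1}$ is that piece.
\item If $x$ lies in the left half, then $a_k=1$, and $J_{k+1}$ is the left half.
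\item Otherwise, $a_k=\dots=a_m=2$, and we say that $x$ \emph{exits at stage $k$}.
\end{itemize}
We define $f_{K,\Pi}(x)=\sum_ka_k3^{-k}$ and $f_{K,\Pi}(1)=1$. Thus, $f_{K,\Pi}$ orders the points lexicographically by their words. Let $O_{K,\Pi}$ be the set of points with $a_k=0$ for all $k\in K$ and $a_k=1$ for all $k\notin K$.

\begin{lemma}\label{hard}
\begin{enumerate}
\item Every $(\delta,\eps)$-multiscale minimizer of $f_{K,\Pi}$ lies in $O_{K,\Pi}$.
\item For fixed $\Pi$, the sets $O_{K,\Pi}$ are pairwise disjoint.
\item Let $k\notin K$ and $|K|<s$. Then $f_{K,\Pi}$ and $O_{K,\Pi}$ do not depend on $\Pi_k$. Moreover, $f_{K\cup\{k\},\Pi}$ differs from $f_{K,\Pi}$ only at points that, for $f_{K,\Pi}$, exit at stage $k$ through a piece with number in $\Pi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $1$ is worse than all others. Let $x<1$ be outside $O_{K,\Pi}$, and let $k$ be the first stage at which its word differs from the prescribed one. If $a_k=2$, the left half of $J_k$ is better than $x$. Otherwise, $a_k=1$ and $k\in K$. In that case, the pieces with numbers in $\Pi_k$ are better than $x$, and their density in $J_k$ is $b/(2M)>\delta$. Since $|J_k|\ge\eps$ by \eqref{depth}, condition \eqref{ms} fails.

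For the second claim, consider the first stage that belongs to just one of the two sets. A common point would lie in both halves of $J_k$ at that stage. The third claim follows directly from the construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $K$ uniformly among the sets with $s-1$ elements, and choose $k$ uniformly in $\{1,\dots,m\}\setminus K$. Independently, choose $\Pi$ uniformly, and let $\omega$ be the random seed of the algorithm. Set $K^+=K\cup\{k\}$.

Run the algorithm on $f_{K,\Pi}$, and let $N_k$ be the number of queries that exit at stage $k$. Each query exits at one stage at most. Hence, $\mathbb E[N_k]\le Q/(m-s+1)\le2Q/m$. Let $\mathcal A$ be the event that the output lies in $O_{K,\Pi}$ and $N_k\le8Q/m$. By Lemma \ref{hard} and Markov's inequality,
\[
P(\mathcal A)\ge1-\eta-\tfrac14\ge\tfrac12 .
\]

If $8Q/m>M/2$, the theorem holds. Thus, we assume that $8Q/m\le M/2$. Let $\mathcal B$ be the event that none of these $N_k$ queries exits through a piece with number in $\Pi_k$. Given $K$ and $k$, the run and the event $\mathcal A$ are independent of $\Pi_k$. A uniform $b$-element subset avoids $\nu\le M/2$ given numbers with probability
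\[
\prod_{i=0}^{\nu-1}\Big(1-\frac b{M-i}\Big)\ge(1-8\delta)^\nu\ge e^{-16\delta\nu}.
\]
It follows that
\begin{equation}\label{miss}
P(\mathcal A\cap\mathcal B)\ge\tfrac12\,e^{-128\,\delta Q/m}.
\end{equation}

On $\mathcal A\cap\mathcal B$, the run on $f_{K^+,\Pi}$ with the same seed is identical to the run on $f_{K,\Pi}$. Thus, its output lies in $O_{K^+\setminus\{k\},\Pi}$. Now condition on $(K^+,\Pi,\omega)$. This fixes the output of the run on $f_{K^+,\Pi}$, while $k$ is uniform in $K^+$. By Lemma \ref{hard}, the output lies in $O_{K^+\setminus\{k\},\Pi}$ for at most one $k\in K^+$. If there is such a $k$, the output is not a multiscale minimizer of $f_{K^+,\Pi}$. Therefore, $P(\mathcal A\cap\mathcal B)\le\eta/s$. Together with \eqref{miss}, this gives
\[
Q\ge\frac m{128\,\delta}\log\frac s{2\eta}.
\]
Since $m\ge L/3$, $s\ge4$, and $s\ge\sqrt{L/12}$, the theorem follows.
\end{proof}

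\subsection{Higher dimensions}

For $f:[0,1]^d\to\Rr$, we call $\hat x$ a $(\delta,\eps)$-multiscale minimizer if the better points fill at most a fraction $\delta$ of every axis-parallel cube of side at least $\eps$ that contains $\hat x$.

We use the following result of Zhang \cite{Zhang}. Consider a randomized algorithm that, for every function on the grid $\{1,\dots,m\}^d$, finds with probability at least $2/3$ a vertex with no strictly better neighbor. In the worst case, it makes $\Omega(R_d(m))$ queries, where
\[
R_2(m)=m^{2/3},\qquad R_3(m)=\frac{m^{3/2}}{\sqrt{\log m}},\qquad R_d(m)=m^{d/2}\quad\text{for fixed }d\ge4 .
\]

\begin{proposition}\label{highd}
Let $d\ge2$ and $\delta<2^{-d}$. An algorithm that finds a $(\delta,\eps)$-multiscale minimizer of every measurable function with probability at least $3/4$ uses $\Omega(R_d(1/\eps))$ evaluations in expectation on some function.
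\end{proposition}

\begin{proof}
Let $m=\lfloor1/\eps\rfloor$. We identify a function on the grid with a function $f$ that is constant on each of $m^d$ equal cells. Suppose that the cell of $\hat x$ has a strictly better neighbor. The two cells lie in a cube made of $2^d$ cells, whose side is $2/m\ge\eps$. The better points fill at least a fraction $2^{-d}$ of this cube. Hence, the cell of a multiscale minimizer is a local minimum of the grid function. Each evaluation of $f$ takes one grid query. If we stop the algorithm after twelve times its largest expected cost, it still succeeds with probability at least $2/3$. Zhang's bound now applies.
\end{proof}

\section{Conclusions and future work}

In one dimension, the robustness of random search and the geometric convergence of bracketing can be obtained together, without any assumption on the objective. With $O(\delta^{-1}\log(1/\eps)\log\log(1/\eps))$ comparisons, one finds a point that no Gaussian centered at it, of any width above $\eps$, improves with probability more than a constant times $\delta$. This cost is optimal. In higher dimensions, a comparable guarantee needs assumptions on the objective.

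Several questions remain. The constants in Theorem \ref{main} are large, and Algorithm \ref{naive} is the better starting point for an implementation. We do not know whether the algorithm of \cite{GG}, with its restarts and reuse of samples, reaches a multiscale minimizer in a polylogarithmic number of evaluations. It would also be interesting to determine the corresponding complexity for noisy evaluations, where an additive tolerance must enter the definition of a better point.

\end{document}
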